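# RELAXATION TO THE QUASI-STATIONARY DISTRIBUTION OF THE CONTACT PROCESS ON AN ARBITRARY NETWORK

Claude

*Autonomous unpublished manuscript*

Keywords: Quasi-stationary distribution, contact process, mixing time, metastability, stochastic approximation.

**Abstract**

Stochastic approximation algorithms for quasi-stationary distributions are used on interacting particle systems, where their cost depends on how long the conditioned system takes to relax. This paper determines that time for the contact process on every connected graph with $N$ sites, with arbitrary symmetric infection rates $\lambda_{xy}$ and arbitrary positive recovery rates. Let $\rho(x)$ be the quasi-stationary probability that $x$ is infected. Up to a factor $N^{O(\log N)}$ independent of the rates, the mixing time of the process conditioned to survive forever equals the relaxation time of the random walk on the sites with jump rates $\lambda_{xy}\rho(y)/\rho(x)$. We deduce a criterion, sharp up to the same factor, for the extinction time to be asymptotically exponential. We also bound the cost of stochastic approximation on every such network.

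2020 Mathematics Subject Classification: Primary 60K35; Secondary 60J22, 60J27

## 1. Introduction

Physicists study the contact process, or SIS epidemic, by restarting it from its own history whenever it dies out, [7, 8]. The procedure goes back to [2], and it estimates the quasi-stationary distribution. Blanchet, Glynn and Zheng [5] identified it as a stochastic approximation algorithm, proved a central limit theorem, and showed that slower step sizes with averaging give square root convergence; see also [3, 17]. Their motivation was that a particle system has too many configurations for linear algebra.

Those results concern a fixed chain as the number of iterations grows. For a system with $N$ sites, their constants depend on the spectrum of a non-reversible matrix of order $2^N-1$. They therefore leave open the question behind the method: on which networks does the conditioned process relax quickly, and what determines the time when it does not?

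The answers that we know of each concern one phase. Supercritical metastability was established on boxes in [6, 18]. When the infection rate exceeds the critical rate of $\mathbb Z$, it was established on graphs of bounded degree in [19] and on all graphs in [20]. In that range, [20] bounds the coupling time by $O(N\log^3N)$, which is sharper than the general bound below. Subcritical lattice systems modulo translations are treated in [11]. On inhomogeneous networks, where active and inactive regions coexist, the usual tools are mean-field approximations, [12, 21], and non-rigorous renormalization, [14].

We give an answer that makes no assumption on the phase, the degrees or the geometry. Our contributions are the following.

- We prove a two-sided estimate of the relaxation time in terms of the $N$ one-site marginals of the quasi-stationary distribution (Theorem 3.1). It determines the logarithm of that time up to $O(\log^2N)$, and hence gives the exact exponent whenever relaxation is exponentially or stretched exponentially slow.
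- We characterize, to the same precision, the networks on which the extinction time is exponentially distributed (Theorem 3.2).
- We give a finite-sample bound for a constant step version of the algorithm in [5], in terms of the same quantity (Theorem 4.1).

Our upper and lower bounds differ by a factor $N^{O(\log N)}$. We do not know whether it can be made polynomial.

The formula resembles the critical depth of Holley and Stroock [13] for reversible chains, except that the landscape lives on the sites rather than on the configurations. Several ingredients of the proof are borrowed. The reduction to a Doob transform is as in [10]. Second moment estimates of hitting probabilities are classical for Markov chains, [4]. The square root bound in Lemma 5.5 adapts an idea from the uniqueness proof in [1], and the martingale in Section 7 is standard for particle methods, [9]. The main new step is an approximate potential theory for infection paths (Lemmas 5.2 and 5.3).

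Section 2 contains definitions and Section 3 the main results. Section 4 treats the algorithm. Sections 5 to 7 contain the proofs.

## 2. The Conditioned Contact Process: Basic Notions

Let $V$ be a set of $N\ge2$ sites. An infected site $x$ recovers at rate $d_x$ and infects each $y\ne x$ at rate $\lambda_{xy}\ge 0$.

**Assumption 1.** *We have $d_x>0$ and $\lambda_{xy}=\lambda_{yx}$, and the edges $\{x,y\}$ with $\lambda_{xy}>0$ form a connected graph.*

We use the graphical representation, [16]. Recovery marks at $x$ and arrows from $x$ to $y$ arrive as independent Poisson processes with rates $d_x$ and $\lambda_{xy}$. We write $(x,t)\to(y,t')$ if there is a path between these points that moves forward in time, may follow arrows, and avoids recovery marks. Then
$$\xi_t^A=\{y:(x,0)\to(y,t)\text{ for some }x\in A\}$$
is the process started from $A$. Its extinction time is $\tau_A$, and we write $\xi^x$ for $\xi^{\{x\}}$.

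Reversing time and the arrows preserves the law of the marks. This gives the self-duality relation $P(\xi_t^A\cap B\neq\emptyset)=P(\xi_t^B\cap A\neq\emptyset)$. We use two further facts, [15].

- Harris' inequality: events that increase with the arrows and decrease with the recovery marks are non-negatively correlated.
- Mecke's formula: the expectation of a sum over ordered tuples of distinct arrows is obtained by inserting those arrows and integrating against their rates.

Let $Q_t=e^{t\mathcal L}$ be the substochastic semigroup on non-empty sets. It is irreducible, so there is a unique quasi-stationary distribution $\nu$, with $\nu Q_t=e^{-\theta t}\nu$ for some $\theta>0$. Put
$$h(A)=\nu\{B:B\cap A\ne\emptyset\},\qquad \rho(x)=h(\{x\}),\qquad \rho_{\min}=\min_x\rho(x).$$
We call $\rho$ the *density profile*. Fix a site $o$ at which it is maximal. Self-duality gives $Q_th=e^{-\theta t}h$. Clearly
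$$h\le1,\qquad \max_{x\in A}\rho(x)\le h(A)\le\sum_{x\in A}\rho(x),\qquad \rho(o)\ge 1/N. \tag{1}$$
Stopping the non-negative martingale $e^{\theta t}h(\xi^x_t)$ at the first recovery mark at $x$ or arrow from $x$ to $y$ gives
$$\rho(x)\ge\frac{\lambda_{xy}}{\lambda_{xy}+d_x}\,\rho(y). \tag{2}$$

The process conditioned to survive forever has transition function
$$P^h_t(A,B)=e^{\theta t}Q_t(A,B)h(B)/h(A),$$
and its stationary law $\pi$ is proportional to $h\nu$.

**Definition 1.** Let
$$\bar d(t)=\max_{A,A'}\|P^h_t(A,\cdot)-P^h_t(A',\cdot)\|_{TV},\qquad d(t)=\max_A\|P(\xi^A_t\in\cdot\mid\tau_A>t)-\nu\|_{TV},$$
where $A$ and $A'$ are non-empty. The two relaxation times are $t_h=\min\{t:\bar d(t)\le1/2\}$ and $t_\nu=\sup\{t:d(t)>1/4\}$.

Submultiplicativity gives $\bar d(t)\le2^{-\lfloor t/t_h\rfloor}$. The two laws in $d(t)$ are obtained by dividing $P_t^h(A,\cdot)$ and $\pi$ by $h$ and normalizing. Since $\rho_{\min}\le h\le1$, it follows that
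$$d(t)\le 2\rho_{\min}^{-1}\,2^{-\lfloor t/t_h\rfloor},\qquad t_\nu\le t_h\log_2(16/\rho_{\min}). \tag{3}$$

## 3. Analysis of the Relaxation Time

### 3.1. The Random Walk of the Density Profile

Give each edge the conductance $c(x,y)=\lambda_{xy}\rho(x)\rho(y)$. For $x\ne o$, let $b(x)$ be the largest number such that some path from $x$ to $o$ has all its conductances at least $b(x)$. Define
$$\mathcal T=\max_{x\ne o}\frac{\rho(x)^2}{b(x)}. \tag{4}$$
When all edges have the same rate $\lambda$, the quantity $\lambda\mathcal T$ is large exactly when the profile has a second peak separated from $o$ by a deep trough.

The walk on $V$ with jump rates $\lambda_{xy}\rho(y)/\rho(x)$ is reversible with respect to $\rho^2$ and has conductances $c$. As we check in Section 5.2, its spectral gap $\gamma$ satisfies
$$2N^{-2}\,\mathcal T\le1/\gamma\le N^2\,\mathcal T. \tag{5}$$
Its generator is conjugate to the linearized mean-field matrix $(\lambda_{xy})-\operatorname{diag}(\tilde d_x)$, where the modified recovery rates $\tilde d_x$ make $\rho$ a null vector.

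### 3.2. Main Results: Relaxation and Metastability

**Theorem 3.1.** *There is an absolute constant $C$ such that, under Assumption 1,*
$$\frac{\mathcal T}{6N^7}\le t_h\le N^{C\log N}\,\mathcal T$$
*and*
$$\frac{\mathcal T}{200N^5}\le t_\nu\le N^{C\log N}\,\mathcal T\,\log_2\frac{16}{\rho_{\min}}.$$

*Sketch of Proof of Theorem 3.1:* The complete argument is in Section 5. The lower bounds follow by counting the infection paths that cross a cut.

For the upper bound we define, at each time scale, a correlation between two sites. Joining paths at an intermediate site multiplies correlations, so doing this along a long path would cost a factor exponential in $N$. However, a weak correlation returns to order $N^{-2}$ at a larger scale, where there are many opportunities to cross. We alternate these two operations, doubling the path length each time, so only $\lceil\log_2N\rceil$ rounds are needed. This shows that every surviving infection can reach $o$. We then couple the processes started from $\{o\}$ and from $V$, which yields a Doeblin condition. □

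The same quantity decides whether the process is metastable, in the sense of having an exponential extinction time. Let
$$\Delta=\sup_{t\ge0}|P(\theta\tau_V>t)-e^{-t}|.$$

**Theorem 3.2.** *There is an absolute constant $C$ such that $\Delta\le(N^{C\log N}\theta\mathcal T)^{1/2}$. Conversely, if $\theta\mathcal T\ge2N^4$, then $\Delta\ge1/20$.*

We add two remarks on the homogeneous process, for which $d_x=1$ and $\lambda_{xy}=\lambda$ on edges.

- By (1) and (2), $\log(1/\rho_{\min})\le\log N+N\log(1+1/\lambda)$. For fixed $\lambda$, both $\log t_h$ and $\log t_\nu$ therefore equal $\log\mathcal T+O(\log^2N)$.
- Suppose every site is within distance $k$ of the orbit of $o$ under the automorphism group. Then (2) gives $\mathcal T\le\lambda^{-1}(1+1/\lambda)^{2k}$. For every fixed $\lambda$, relaxation thus takes time at most $N^{O(\log N)}$ on periodic lattices with periodic boundary conditions, and on all graphs of diameter $O(\log^2N)$.

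## 4. The Cost of Stochastic Approximation

### 4.1. An Example with Two Sites

Let $V=\{1,2\}$, $\lambda_{12}=\lambda$ and $d_2=d_1+a$ with $a\ge0$. The eigenvalue equation for $h$ gives $\lambda/\rho(i)=d_i+\lambda-\theta$. Taking $o=1$, we obtain
$$\mathcal T=\frac{\rho(2)}{\lambda\rho(1)}=\frac1{\lambda+a\rho(1)},\qquad \frac12\le\rho(1)\le1.$$
Relaxation is slow only when the link is weak and the two lifetimes are nearly equal. The profile records both effects. A conductance computed from the infection rates alone would miss the second.

### 4.2. The Doeblinized Algorithm

Let $\Lambda=\sum_xd_x+\sum_{x\neq y}\lambda_{xy}$. The substochastic matrix $Q=I+\mathcal L/\Lambda$ has quasi-stationary distribution $\nu$. Following the Doeblinization device of [5], we simulate $Q/2$, so that a tour has mean length at most 2.

Start from $\mu_0=\delta_V$. Given $\mu_k$, draw a configuration from it and run the chain $Q/2$ until absorption. Let $O_{k+1}$ be the occupation measure of this tour, and $|O_{k+1}|$ its total mass. Set
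$$\mu_{k+1}=\frac{\mu_k+\varepsilon O_{k+1}}{1+\varepsilon|O_{k+1}|}. \tag{6}$$
This is the basic recursion of [5], with the reciprocal of the accumulated tour length replaced by a constant $\varepsilon\in(0,1]$. Only visited configurations need to be stored.

**Theorem 4.1.** *Let $t_*=2N^{C\log N}\mathcal T$, with $C$ as in Theorem 3.1. For every $n\geq 1$ and every function $f$ on configurations with $|f|\le1$,*
$$\big(E|\mu_nf-\nu f|^2\big)^{1/2}\le17N^4\varepsilon\sqrt n+\frac8{\rho_{\min}}\exp\Big(-\frac{n\varepsilon}{6\Lambda t_*}\Big).$$

In particular, let $\delta\in(0,1)$ and $\ell\ge6\Lambda t_*\log(16/(\delta\rho_{\min}))$. Then $n=\lceil(34N^4\ell/\delta)^2\rceil$ tours with $\varepsilon=\ell/n$ give root mean square error at most $\delta$. For the homogeneous process with fixed $\lambda$ and $\delta$, it follows that $N^{O(\log N)}\mathcal T^2$ tours suffice, however long the lifetime $1/\theta$ is.

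## 5. Proofs of Main Results

### 5.1. Proof of Theorem 3.1: Upper Bound

By (3), it suffices to bound $t_h$.

#### 5.1.1. Auxiliary Results

Define the normalized connection and survival probabilities
$$p_t(x,y)=e^{\theta t}P((x,0)\to(y,t)),\qquad u_t(x)=e^{\theta t}P(\xi_t^x\ne\emptyset).$$
The matrix $p_t$ is symmetric, and $p_{t+t'}(x,y)\ge p_t(x,z)p_{t'}(z,y)$ for every $z$.

**Lemma 5.1.** *For all $t\geq 0$ and all sites $x,y$:*

*i) $p_t(x,y)\rho(y)\le\rho(x)\le\sum_zp_t(x,z)\rho(z)$.*

*ii) $e^{\theta t}P\big((x,0)\to V\times\{t\},\ V\times\{0\}\to(y,t)\big)\le u_{t/2}(x)u_{t/2}(y)$.*

*iii) $p_t(x,x)\ge u_{t/2}(x)^2/N$.*

*iv) $\rho(x)\le u_t(x)\le\sqrt N$, and $u_t(x)\to u_\infty(x):=\rho(x)/\nu(h)$ as $t\to\infty$.*

*v) $p_t(o,o)\ge N^{-3}$ and $1\le e^{\theta t}P(\tau_V>t)\le N^2$.*

*Proof of Lemma 5.1:* Part i) follows from (1) and $e^{\theta t}Eh(\xi_t^x)=\rho(x)$.

Let $F=\xi^x_{t/2}$ and $F'=\{z:(z,t/2)\to(y,t)\}$. These sets are independent, and $F'$ has the law of $\xi^y_{t/2}$. The event in ii) forces both to be non-empty, which proves ii).

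If $x=y$, the two sets have the same law. Order $V$. By Cauchy–Schwarz, they are non-empty with the same first element with probability at least $P(F\ne\emptyset)^2/N$. This proves iii).

In iv), the lower bound uses $h\le1$. The upper bound follows from iii), because $p_{2t}(x,x)\le1$ by i). The limit is the Perron–Frobenius theorem. Part v) follows from iii), iv), a union bound over initial sites, and comparison with the process started from $\nu$. □

#### 5.1.2. Potential Theory for Infection Paths

For $s>0$ put
$$G_s(x,y)=\int_0^\infty e^{-st}p_t(x,y)\,dt,\qquad H_s(x)=\int_0^\infty e^{-st}u_{t/2}(x)^2\,dt,$$
and
$$r_s(x,y)=\frac{G_s(x,y)}{\sqrt{H_s(x)H_s(y)}},\qquad Z_s(x)=\frac{H_s(x)}{\rho(x)^2}.$$
Here $r_s$ is a correlation at time scale $1/s$, and $Z_s$ plays the part of an effective resistance. Lemma 5.1 gives
$$r_s(x,x)\ge1/N,\qquad \rho(x)^2/s\le H_s(x)\le N/s. \tag{7}$$
Thus $Z_s(x)$ decreases continuously from $\infty$ to $0$ as $s$ increases. Throughout, $\eta=1/(6N^2)$.

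**Lemma 5.2.** *Fix $x,y,z$ and write $a_s=\sqrt{H_s(x)H_s(y)}$. For $0<s\le\sigma$,*
$$r_s(x,y)\ge\tfrac12\,r_s(x,z)\,r_s(z,y), \tag{8}$$
$$G_s(x,z)\rho(z)\le2\rho(x)H_s(z),\quad\text{equivalently}\quad r_s(x,z)^2Z_s(x)\le4Z_s(z), \tag{9}$$
$$r_s(x,y)\ge2\eta\min\{1,\lambda_{xy}a_s\}\qquad(x\neq y), \tag{10}$$
$$r_s(x,y)\ge\eta\min\{1,\ r_\sigma(x,y)^2a_s/a_\sigma\}. \tag{11}$$

*Proof of Lemma 5.2:* For a non-negative function $X$ of a terminal time $T$ and of the marks, write
$$\langle X\rangle=\int_0^\infty e^{(\theta-s)T}\,EX\,dT.$$
If $X>0$ implies $(x,0)\to(y,T)$, then Cauchy–Schwarz gives
$$G_s(x,y)\ge\langle X\rangle^2/\langle X^2\rangle. \tag{12}$$

We estimate each second moment by cutting $[0,T]$ at the times being integrated over. Marks in different pieces are independent, so the integral factorizes over the lengths of the pieces.

Suppose $(w,t)$ and $(w',t')$ are consecutive cut points, each lying on some infection path from time $0$ to time $T$. Then $(w,t)\to V\times\{t'\}$ and $V\times\{t\}\to(w',t')$. By Lemma 5.1 ii), such a piece, discounted at rate at least $s'$, contributes a factor of at most
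$$\int_0^\infty e^{-s'v}u_{v/2}(w)u_{v/2}(w')\,dv\le\sqrt{H_{s'}(w)H_{s'}(w')}. \tag{13}$$

*Inequality (8).* Take $X=\int_0^TI\big((x,0)\to(z,t)\to(y,T)\big)dt$. Then $\langle X\rangle=G_s(x,z)G_s(z,y)$. For two times $t<t'$, retain the connections $(x,0)\to(z,t)$ and $(z,t')\to(y,T)$, and apply (13) between them. This gives
$$\langle X^2\rangle\le2G_s(x,z)H_s(z)G_s(z,y).$$
Now use (12).

*Inequality (9).* Take $X=\int_0^Te^{-st}I\big((x,0)\to(z,t)\to V\times\{T\}\big)dt$ and let $T\to\infty$. The same decomposition, Lemma 5.1 iv) and dominated convergence give
$$e^{\theta T}EX\to G_s(x,z)u_\infty(z),\qquad\limsup_{T\to\infty} e^{\theta T}EX^2\le2G_s(x,z)H_s(z)u_\infty(z).$$
For the second bound we used $e^{-st'}\le e^{-s(t'-t)}$. Since $X>0$ implies $\xi^x_T\neq\emptyset$, Cauchy–Schwarz yields $u_\infty(x)\ge G_s(x,z)u_\infty(z)/(2H_s(z))$. This is (9).

*Inequality (10).* Assume $\lambda_{xy}>0$. Let $g=G_s(x,x)G_s(y,y)$, so that $g\ge a_s^2/N^2$ by (7). Let $X$ count the arrows from $x$ to $y$, at times $t<T$, such that $(x,0)\to(x,t)$ and $(y,t)\to(y,T)$. Mecke's formula and (13) give
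$$\langle X\rangle=\lambda_{xy}g,\qquad\langle X(X-1)\rangle\le2\lambda_{xy}^2ga_s.$$
Hence $G_s(x,y)\ge\lambda_{xy}g/(1+2\lambda_{xy}a_s)$, which implies (10).

*Inequality (11).* With the same $g$, take
$$X=\iint_{0<t<t'<T}e^{-(\sigma-s)(t'-t)}\,I\big((x,0)\to(x,t)\to(y,t')\to(y,T)\big)\,dt\,dt'.$$
Then $\langle X\rangle=gG_\sigma(x,y)$. The square $X^2$ involves two crossing intervals. In every ordering of their endpoints, the first and last pieces of $[0,T]$ together contribute $g$.

In two orderings the intervals are disjoint. Each interval then contributes $G_\sigma(x,y)$, and the piece between them contributes at most $a_s$.

In the other four orderings the intervals overlap. The four cut points are then at $x,x,y,y$, in that order. Each of the three pieces between them lies in a crossing interval, so it is discounted at rate at least $\sigma$. By (13), these pieces contribute at most $H_\sigma(x)a_\sigma H_\sigma(y)=a_\sigma^3$.

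Therefore $\langle X^2\rangle\le g\big(2G_\sigma(x,y)^2a_s+4a_\sigma^3\big)$, and (12) gives
$$r_s(x,y)\ge\frac1{N^2}\Big(2+\frac{4a_\sigma}{a_s\,r_\sigma(x,y)^2}\Big)^{-1}.$$
This implies (11). □

We now iterate these inequalities along a path. Put
$$\kappa=64\eta^{-10},\qquad D=2\eta^{-1}\kappa^{\lceil\log_2N\rceil}=N^{O(\log N)}.$$

**Lemma 5.3.** *If $H_s(w)\ge D\mathcal T$, then $r_s(w,o)\ge\eta$.*

*Proof of Lemma 5.3:* Say that $x$ and $y$ are *linked at level $L$* if $r_s(x,y)\ge\eta$ for every $s$ such that $\max\{Z_s(x),Z_s(y)\}\ge L$.

First, the endpoints of an edge of conductance $c$ are linked at level $2/(\eta c)$. Indeed, $\lambda_{xy}a_s=c\sqrt{Z_s(x)Z_s(y)}$. If this is at least 1, then (10) gives $r_s(x,y)\geq\eta$. Otherwise (9) and (10) give
$$4\eta^2c^2Z_s(x)^2Z_s(y)\le4Z_s(y).$$
In that case $Z_s(x)\le1/(\eta c)$, and the same holds for $y$.

Second, suppose that the pairs $x,z$ and $z,y$ are both linked at level $L$. We claim that $x,y$ are linked at level $\kappa L$. By symmetry, assume $Z_s(x)\ge\kappa L$. Choose $\sigma\ge s$ with $Z_\sigma(x)=4L/\eta^2$.

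Then $r_\sigma(x,z)\ge\eta$, so (9) gives $Z_\sigma(z)\ge L$. Consequently $r_\sigma(z,y)\ge\eta$, and (8) gives $r_\sigma(x,y)\ge\eta^2/2$. Since $H_s(y)\ge H_\sigma(y)$,
$$a_s/a_\sigma\ge\big(Z_s(x)/Z_\sigma(x)\big)^{1/2}\ge\eta\sqrt\kappa/2=4\eta^{-4}.$$
Now (11) gives $r_s(x,y)\ge\eta$, which proves the claim.

By induction, the endpoints of a path with at most $2^j$ edges, all of conductance at least $c$, are linked at level $2\kappa^j/(\eta c)$. Thus each $w\ne o$ is linked to $o$ at level $D/b(w)$. The hypothesis and (4) give $Z_s(w)\ge D/b(w)$, as required. The case $w=o$ follows from (7). □

#### 5.1.3. Reaching the Maximum of the Profile

Let $t_0=2ND\mathcal T\log(24N^6)$.

**Lemma 5.4.** *For every $x$ and every $t\ge t_0$, we have $p_t(x,o)\ge\rho(x)/(24N^8)$.*

*Proof of Lemma 5.4:* Take $s=1/(2ND\mathcal T)$. By Lemma 5.1 i), some $w$ satisfies $G_s(x,w)\rho(w)\ge\rho(x)/(Ns)$. Then (9) gives $H_s(w)\ge1/(2Ns)=D\mathcal T$, so $r_s(w,o)\ge\eta$. Using (8), (7) and $\rho(w)\le1$, we obtain
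$$sG_s(x,o)\ge\frac\eta2\,sG_s(x,w)\Big(\frac{H_s(o)}{H_s(w)}\Big)^{1/2}\ge\frac{\rho(x)}{12N^5}.$$

Lemma 5.1 i) also gives $p_v(x,o)\le N\rho(x)$. Times $v>t_0$ therefore contribute at most $\rho(x)/(24N^5)$ to $sG_s(x,o)$. Hence $p_v(x,o)\ge\rho(x)/(24N^5)$ for some $v\le t_0$. Finally, $p_t(x,o)\ge p_v(x,o)p_{t-v}(o,o)$, and Lemma 5.1 v) applies. □

#### 5.1.4. Coupling and the Final Doeblin Argument

Define
$$\zeta(t)=\max_AP\big(\xi_t^A\ne\emptyset,\ \xi^A_t\ne\xi^V_t\big),$$
and set
$$\alpha=\frac1{16N^5},\qquad\beta=\Big(\frac{\alpha}{408N^{12}}\Big)^2,\qquad m=\Big\lceil\frac{32N^{12}}\beta\Big\rceil,\qquad t_1=\frac{2t_0}{\alpha^2},\qquad T_1=mt_1.$$
Note that $T_1\le N^{O(\log N)}\mathcal T$.

**Lemma 5.5.** *If $\theta T_1\le\log2$, then $\zeta(T_1)\le1/(4N^3)$.*

*Proof of Lemma 5.5:* Call $w$ *durable* if $P(\xi^w_{t_1}\ne\emptyset)\ge\alpha$. For such a site and $s=1/t_1$,
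$$H_s(w)\ge\alpha^2t_1/2=t_0\ge D\mathcal T.$$
Lemma 5.3, (9) and (7) give $\eta^2Z_s(w)\le4Z_s(o)\le4N^3t_1$. It follows that $\rho(w)\ge\alpha/(17N^4)$. Applying Lemma 5.4 twice, we find $p_{t_1}(x,y)\ge\beta$ for durable $x,y$. Hence
$$q:=P((x,0)\to(y,t_1))\ge\beta/2.$$

Fix a set $A$ and a site $z$, and let $\mathcal A=\{z\in\xi^A_{T_1}\}$. Divide $[0,T_1]$ into $m$ blocks of length $t_1$. For durable $x,y$ and $1\le i\le m$, define
$$E_i=\{(x,(i-1)t_1)\to(y,it_1)\},\qquad C_i^{xy}=\{x\in\xi^A_{(i-1)t_1},\ (y,it_1)\to(z,T_1)\}.$$

Condition on the marks outside block $i$. These determine $C_i^{xy}$ and are independent of $E_i$. By Harris' inequality, the conditional covariance of $I(\mathcal A)$ and $I(E_i)$ is non-negative. On $C_i^{xy}$ the event $E_i$ implies $\mathcal A$, so this covariance equals $q$ times the conditional probability of $\mathcal A^c$. Thus
$$\operatorname{Cov}(I(\mathcal A),I(E_i))\ge qP(C_i^{xy}\cap\mathcal A^c).$$
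The events $E_i$ are independent, so Cauchy–Schwarz bounds the sum of these covariances by $\sqrt{mq}/2$. Therefore
$$\frac1m\sum_{i=1}^mP(C_i^{xy}\cap\mathcal A^c)\le\frac1{\sqrt{2m\beta}}. \tag{14}$$

Now suppose that $\xi^A_{T_1}\ne\emptyset$ and $z\in\xi^V_{T_1}\setminus\xi^A_{T_1}$. A surviving path from $A$ enters block $i$ at some site $x$. A path from time $0$ to $(z,T_1)$ leaves that block at some site $y$.

If both sites are durable, then $C_i^{xy}\cap\mathcal A^c$ occurs. Otherwise the block is crossed by a path that starts or ends at a non-durable site, which has probability at most $2N\alpha$. Averaging over $i$, using (14), and summing over $x,y,z$ gives
$$\zeta(T_1)\le2N^2\alpha+\frac{N^3}{\sqrt{2m\beta}}\le\frac1{4N^3}.\qquad\square$$

**Lemma 5.6.** *There is $t_2\le T_1\log_2(2N^2)$ such that*
$$e^{\theta t_2}P\big(o\in\xi^o_{t_2},\ \xi^o_{t_2}=\xi^V_{t_2}\big)\ge\frac1{2N^3}.$$

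*Proof of Lemma 5.6:* If $\theta T_1\le\log2$, take $t_2=T_1$. The left side is at least $p_{t_2}(o,o)-2\zeta(T_1)$, so Lemmas 5.1 v) and 5.5 apply.

Otherwise take $t_2=\log(2N^2)/\theta$. Then $P(\tau_V>t_2)\le1/2$ by Lemma 5.1 v). Reveal, in chronological order, the recovery marks at the infected sites of $\xi^o$ and the arrows leaving those sites. This determines the trajectory of $\xi^o$. The unrevealed marks, completed by fresh ones on the revealed region, form a graphical representation independent of that trajectory.

A path from time $0$ to a site outside $\xi^o_{t_2}$ never meets the trajectory, so it is also a path in the new representation. Given the trajectory, the probability that $\xi^o_{t_2}\ne\xi^V_{t_2}$ is therefore at most $1/2$. The left side is thus at least $p_{t_2}(o,o)/2$. □

We can now finish the upper bound. By Lemma 5.4 and (1), every non-empty $A$ satisfies
$$e^{\theta t_0}P(o\in\xi^A_{t_0})\ge h(A)/(24N^9).$$
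A configuration containing $o$ lies between $\{o\}$ and $V$. Monotonicity and the Markov property then give
$$P^h_{t_0+t_2}(A,B)\ge\frac1{24N^9}\,e^{\theta t_2}P(\xi^o_{t_2}=\xi^V_{t_2}=B)\,h(B).$$
The right side does not depend on $A$. Its total mass is at least $1/(48N^{13})$, by Lemma 5.6 and the bound $h(B)\ge1/N$ for $B\ni o$. Hence $\bar d(t_0+t_2)\le1-1/(48N^{13})$, and
$$t_h\le48N^{13}(t_0+t_2)\le N^{C\log N}\mathcal T.\qquad\square$$

### 5.2. Proof of Theorem 3.1: Lower Bound

#### 5.2.1. The Bottleneck

Let $x$ attain the maximum in (4). Let $S$ be the set of sites reachable from $x$ by edges of conductance strictly greater than $b(x)$. Then $o\notin S$, and every edge leaving $S$ has conductance at most $b(x)$.

Thus $b(w)\le b(x)$ for $w\in S$, and (4) shows that $x$ maximizes $\rho$ on $S$. We call $S$ and $V\setminus S$ the two *sides*.

We first verify (5). The number $1/\gamma$ is the supremum, over non-constant $f$, of
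$$\frac{\min_a\sum_w\rho(w)^2(f(w)-a)^2}{\mathcal E(f)},\qquad \mathcal E(f)=\sum_{\{w,z\}}c(w,z)(f(w)-f(z))^2.$$
Cauchy–Schwarz along an optimal path gives $(f(w)-f(o))^2\le N\mathcal E(f)/b(w)$, which proves the upper bound. For the indicator of $S$, the numerator is at least $\rho(x)^2/2$ and the denominator is at most $N^2b(x)/4$. This proves the lower bound.

**Lemma 5.7.** *Let $\delta=N^2t/\mathcal T\le1/(2N)$ and $w\in\{x,o\}$.*

*i) If $y$ is on the side opposite to $w$, then $p_t(w,y)\le\delta\rho(w)/\rho(y)$.*

*ii) With probability at least $e^{-\theta t}/(2N)$, some path from $(w,0)$ reaches time $t$ without leaving the side of $w$.*

*Proof of Lemma 5.7:* Let $y$ be any site. Consider the event that $(w,0)\to(y,t)$ by a path using an arrow between the two sides. By Mecke's formula and Lemma 5.1 i), $e^{\theta t}$ times its probability is at most
$$\sum_{(z,z')}\lambda_{zz'}\int_0^tp_v(w,z)p_{t-v}(z',y)\,dv\le\frac{N^2t\,b(x)}{\rho(w)\rho(y)}\le\delta\,\frac{\rho(w)}{\rho(y)}.$$
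The sum is over ordered pairs on opposite sides, and we used $b(x)=\rho(x)^2/\mathcal T\le\rho(w)^2/\mathcal T$. This proves i).

Let $\tilde u$ be $e^{\theta t}$ times the probability in ii). Since $w$ maximizes $\rho$ on its side,
$$\rho(w)\le\sum_yp_t(w,y)\rho(y)\le N\rho(w)(\tilde u+\delta).$$
Hence $\tilde u\ge1/(2N)$. □

#### 5.2.2. The Two Relaxation Times

Take $t=\mathcal T/(2N^6)$. Under $P^h_t(\{x\},\cdot)$, the site $o$ is infected with probability at most
$$p_t(x,o)/\rho(x)\le N\delta=1/(2N^3).$$
Under $P_t^h(\{o\},\cdot)$, this probability is at least $p_t(o,o)\ge N^{-3}$. Thus $2^{-\lfloor t/t_h\rfloor}\ge\bar d(t)\ge1/(2N^3)$. It follows that $t/t_h\le2+3\log_2N\le3N$, so $t_h\ge\mathcal T/(6N^7)$.

Next take $t=\mathcal T/(200N^5)$, and call $y$ *heavy* if $\rho(y)\ge1/(10N)$. By a union bound over the other sites, a sample from $\nu$ contains a heavy site with probability at least $9/10$. So for one of the two sides, it contains a heavy site of that side with probability at least $9/20$.

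Start the process from the site $w\in\{x,o\}$ on the other side. By Lemma 5.7, the same event has probability at most $20N^3\delta=1/10$ at time $t$, given survival. Hence $d(t)>1/4$ and $t_\nu\ge t$. □

## 6. Proof of Theorem 3.2

We first note that $\zeta(t+t')\le\zeta(t)\zeta(t')$. Indeed, suppose that $\xi^A_{t+t'}$ is neither empty nor equal to $\xi^V_{t+t'}$. The same then holds at time $t$. By monotonicity, $\xi^A_{t+t'}$ also differs from the process restarted from $V$ at time $t$. The Markov property gives the inequality.

Put $a=\theta T_1$ and suppose that $a\le\log2$. Using the same marks, run one process from $V$ and another from an independent sample of $\nu$. The second has an exponential extinction time of rate $\theta$. The two extinction times agree if the processes are equal and non-empty at time $jT_1$. Lemma 5.5 therefore gives
$$\Delta\le ja+2^{-j}.$$
Taking $j=\lceil a^{-1/2}\rceil$ yields $\Delta\le3\sqrt a$. This bound is trivial when $a>\log2$, so the first assertion follows.

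For the converse, use the cut of Section 5.2. For $w\in\{x,o\}$, let $V_w$ be the connected component of $w$ within its side. Let $\theta_w$ be the decay rate of the contact process restricted to $V_w$. Lemma 5.1 applies to this restricted process, trivially so if $V_w$ is a single site.

Take $t=\mathcal T/(2N^3)$. Parts i) and iii) of that lemma, together with Lemma 5.7 ii), give
$$e^{-2\theta_wt}\ge P\big((w,0)\to(w,2t)\text{ within }V_w\big)\ge\frac{e^{-2\theta t}}{4N^3}.$$
Hence $\theta_w\le\theta+N^3\log(4N^3)/\mathcal T\le\theta+2N^4/\mathcal T\le2\theta$.

Start the two restricted processes fully infected. Their extinction times are independent and at most $\tau_V$. By Lemma 5.1 v), each is at most $1/(10\theta)$ with probability at most $1/5$. Therefore
$$\Delta\ge1-e^{-1/10}-\tfrac1{25}>\tfrac1{20}.\qquad\square$$

## 7. Proof of Theorem 4.1

We may assume that $6N^4\varepsilon^2n\le1$, since otherwise the stated bound exceeds 2.

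Given the past, $O_{k+1}$ has mean $\mu_kR$ and $|O_{k+1}|$ has second moment at most 6, where
$$R=(I-Q/2)^{-1}=2\int_0^\infty\Lambda e^{-\Lambda t}Q_t\,dt.$$
The principal eigenvalue of $R$ is $\chi=2\Lambda/(\Lambda+\theta)$. It lies in $[1,2]$, because $\theta\le\Lambda$.

Let $K=(I+\varepsilon R)/(1+\varepsilon\chi)$. Then $K^j=E[e^{\theta S_j}Q_{S_j}]$, where $S_j$ is a sum of $j$ independent variables. Each is exponential with rate $\Lambda+\theta$ with probability $\varepsilon\chi/(1+\varepsilon\chi)\ge\varepsilon/2$, and is zero otherwise. By Lemma 5.1 v), $K^j1\le N^2$ and $K^j1(V)\ge1$. Put
$$f_n=K^nf(V)/K^n1(V).$$

*The bias.* Let $\bar f=f-\nu f$. Since $\pi(\bar f/h)=0$, Theorem 3.1 gives
$$|e^{\theta t}Q_t\bar f(V)|=|P^h_t(\bar f/h)(V)|\le8\rho_{\min}^{-1}e^{-t/t_*}.$$
Applying (2) to the first edge of an optimal path shows that $b(x)\le\Lambda\rho(x)^2$. Hence $1/t_*\le\Lambda$, and
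$$|f_n-\nu f|\le\frac8{\rho_{\min}}Ee^{-S_n/t_*}\le\frac8{\rho_{\min}}\exp\Big(-\frac{n\varepsilon}{6\Lambda t_*}\Big). \tag{15}$$

*The fluctuations.* Define the unnormalized measures
$$M_k=\mu_k\prod_{j=1}^k\frac{1+\varepsilon|O_j|}{1+\varepsilon\chi}.$$
By (6), $M_{k+1}=(M_k+\varepsilon|M_k|O_{k+1})/(1+\varepsilon\chi)$. Thus $(M_kK^{j-k}g)_{k\le j}$ is a martingale for every function $g$. Summing its conditional variances gives
$$\operatorname{Var}(M_jg)\le6N^4\varepsilon^2\|g\|_\infty^2\sum_{k<j}E|M_k|^2.$$
Take $g=1$ and recall that $E|M_j|\le N^2$. Gronwall's inequality gives $E|M_j|^2\le eN^4$ for $j\le n$. Consequently
$$\operatorname{Var}(M_ng)\le6eN^8\varepsilon^2n\|g\|_\infty^2. \tag{16}$$

Finally, take $g=f-f_n$, so that $\|g\|_\infty\le2$ and $EM_ng=0$. Since $E|M_n|\ge1$ and $M_ng=|M_n|\mu_ng$, we have
$$|\mu_ng|\le|M_ng|+2\big||M_n|-E|M_n|\big|.$$
By (16), the right side has $L^2$ norm at most $4\sqrt{6e}\,N^4\varepsilon\sqrt n\le17N^4\varepsilon\sqrt n$. Together with (15), this proves the theorem. □

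## References

[1] Aizenman, M., Kesten, H., and Newman, C. M. (1987). Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Communications in Mathematical Physics,* **111**, pp. 505–531.

[2] Aldous, D., Flannery, B., and Palacios, J. L. (1988). Two applications of urn processes: the fringe analysis of search trees and the simulation of quasi-stationary distributions of Markov chains. *Probability in the Engineering and Informational Sciences,* **2**, pp. 293–307.

[3] Benaïm, M. and Cloez, B. (2015). A stochastic approximation approach to quasi-stationary distributions on finite spaces. *Electronic Communications in Probability,* **20**.

[4] Benjamini, I., Pemantle, R., and Peres, Y. (1995). Martin capacity for Markov chains. *Annals of Probability,* **23**, pp. 1332–1346.

[5] Blanchet, J., Glynn, P., and Zheng, S. (2016). Analysis of a stochastic approximation algorithm for computing quasi-stationary distributions. *Advances in Applied Probability,* **48**, pp. 792–811.

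[6] Cassandro, M., Galves, A., Olivieri, E., and Vares, M. E. (1984). Metastable behavior of stochastic dynamics: a pathwise approach. *Journal of Statistical Physics,* **35**, pp. 603–634.

[7] Costa, G. S. and Ferreira, S. C. (2021). Simple quasistationary method for simulations of epidemic processes with localized states. arXiv:2103.08411.

[8] De Oliveira, M. M. and Dickman, R. (2005). How to simulate the quasistationary state. *Physical Review E,* **71**, 016129.

[9] Del Moral, P. (2004). *Feynman–Kac Formulae.* Springer, New York.

[10] Diaconis, P. and Miclo, L. (2015). On quantitative convergence to quasi-stationarity. *Annales de la Faculté des Sciences de Toulouse,* **24**, pp. 973–1016.

[11] Ferrari, P. A., Kesten, H., and Martínez, S. (1996). R-positivity, quasi-stationary distributions and ratio limit theorems for a class of probabilistic automata. *Annals of Applied Probability,* **6**, pp. 577–616.

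[12] Goltsev, A. V., Dorogovtsev, S. N., Oliveira, J. G., and Mendes, J. F. F. (2012). Localization and spreading of diseases in complex networks. *Physical Review Letters,* **109**, 128702.

[13] Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Communications in Mathematical Physics,* **115**, pp. 553–569.

[14] Hooyberghs, J., Iglói, F., and Vanderzande, C. (2003). Strong disorder fixed point in absorbing-state phase transitions. *Physical Review Letters,* **90**, 100601.

[15] Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

[16] Liggett, T. M. (1999). *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes.* Springer, Berlin.

[17] Mailler, C. and Villemonais, D. (2020). Stochastic approximation on noncompact measure spaces and application to measure-valued Pólya processes. *Annals of Applied Probability,* **30**, pp. 2393–2438.

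[18] Mountford, T. (1993). A metastable result for the finite multidimensional contact process. *Canadian Mathematical Bulletin,* **36**, pp. 216–226.

[19] Mountford, T., Mourrat, J.-C., Valesin, D., and Yao, Q. (2016). Exponential extinction time of the contact process on finite graphs. *Stochastic Processes and their Applications,* **126**, pp. 1974–2013.

[20] Schapira, B. and Valesin, D. (2017). Extinction time for the contact process on general graphs. *Probability Theory and Related Fields,* **169**, pp. 871–899.

[21] Van Mieghem, P., Omic, J., and Kooij, R. (2009). Virus spread in networks. *IEEE/ACM Transactions on Networking,* **17**, pp. 1–14.
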